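# Storage and Time in the Minimum Covering Sphere Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition algorithm of Elzinga and Hearn finds the smallest sphere covering $m$ points in $E^n$ while holding $n+2$ of them at a time. We allow it to hold $k$ points, let the farthest point enter at each step, and leave the choice of unneeded points to discard entirely free. For fixed $\varepsilon>0$, large $n$ and $n+2\le k\le(1-\varepsilon)m$, we construct point sets on which, from at least half of all starting sets, every sequence of deletions leads to $(m/k)^{\Omega(n)}$ subproblems. This is best possible apart from the constant in the exponent. For fixed $n\ge3$ and fixed $k\ge n+2$, a second construction forces $\Omega(m^{n-2})$ subproblems in the same sense.

## 1. Historical Sketch and Results

In 1972 Elzinga and Hearn [7] reduced the minimum covering sphere problem for $m$ points in $E^n$ to a sequence of subproblems on $n+2$ points. Each step exchanges an unneeded point for an uncovered one. They proved finiteness, and described the method as combining storage independent of $m$ with roughly linear time. They left open which point should enter and which should leave. The usual entering point is the one farthest from the current center [1], [8], and we assume this choice throughout.

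Drezner and Shelah [6] showed that the related planar procedure of Elzinga and Hearn can take quadratic time. In high dimension the closest results concern Wolfe's minimum norm point method, which solves the dual problem when the points lie on a common sphere. De Loera, Haddock and Rademacher [4] gave an exponential example for one entering rule. Disser and Mosis [5] recently did so for several more, including the analogue of the farthest point rule.

These examples concern methods that retain only the points defining the current solution. The natural remedy is to provide more storage and choose carefully what to discard. Convergence results allowing such freedom are given in [9], [13] and [15]. We ask how much the best possible deletion rule can achieve when $k$ points may be stored and the starting points are drawn at random.

- For each $\varepsilon>0$ there is $\gamma>0$ such that, for large $n$ and $n+2\le k\le(1-\varepsilon)m$, some instance forces every rule to solve $(m/k)^{\gamma n}$ subproblems with probability at least $1/2$ (Theorem 3). Thus room for 99 percent of the points does not prevent exponential time.
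- A simple rule solves at most $(9m/k)^{n+1}$ subproblems in expectation on every instance (Theorem 1).
- For fixed $n\ge3$ and fixed $k\ge n+2$, the lower bound improves to $\Omega(m^{n-2})$ (Theorem 2).

In the lower bounds a single instance defeats all deletion rules, even those that know the instance and plan the whole run in advance. We know of no earlier bound of this kind for the problem. Memory bounds for convex feasibility, such as [14], concern a different model, in which the algorithm learns the instance through an oracle.

Several ideas are borrowed. Theorem 1 is an application of the sampling argument of Clarkson and Shor [3]. Scaling constraints to control which is most violated goes back to Klee and Minty [10]. The use of stacked, well-connected graphs to force recomputation comes from the pebble game [11], [12].

## 2. Decomposition Algorithm

We use the following facts from [7, §2]. The minimum covering sphere of a finite set is unique. A covering sphere is minimum if and only if its center is a convex combination of points of the set lying on its surface, and at most $n+1$ such points are needed.

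Let $n+2\le k\le m$. The algorithm with *storage* $k$ is as follows.

1. Select a set $W_1$ of $k$ of the points, and put $t=1$.
2. Find the minimum covering sphere of $W_t$. If it covers all $m$ points, put $T=t$ and stop.
3. Keep any subset of $W_t$ that has at most $k-1$ points and the same minimum covering sphere. Add a point farthest from the center to form $W_{t+1}$. Increase $t$ and go to 2.

Any resulting sequence $W_1,\dots,W_T$ is a *run*. The case $k=n+2$ contains the algorithm of [7] with the farthest point entering. By uniqueness the radius increases at every step, so no sphere is repeated.

**THEOREM 1.** *If $W_1$ is chosen uniformly at random, there is a randomized deletion rule for which $\mathbb E\,T\le(9m/k)^{n+1}$ on every instance.*

PROOF. If $k\le2n+3$, every run satisfies
$$T\le\sum_{i\le n+1}\binom mi\le\Big(\frac{em}{n+1}\Big)^{n+1}\le(9m/k)^{n+1}.$$

Otherwise choose a random reserve of $k-n-2\ge k/2$ points of $W_1$. At each step keep the reserve and at most $n+1$ points defining the current sphere. Put $\rho=(k-n-2)/m$.

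For each sphere $S$ that is minimum for some subset, fix at most $n+1$ defining points, and let $v(S)$ be the number of points outside $S$. Consider a sample containing each point independently with probability $\rho$. If it contains the defining points and none of the outside points, its minimum covering sphere is $S$. These events are disjoint, so
$$\sum_S\rho^{n+1}(1-\rho)^{v(S)}\le1.$$
The run can visit $S$ only if $S$ covers the reserve, which has probability at most $(1-\rho)^{v(S)}$. Hence $\mathbb E\,T\le\rho^{-(n+1)}\le(2m/k)^{n+1}$. ∎

## 3. Exchange Problem

Both examples are built as combinatorial systems and then converted into point sets.

Let $P$ be a finite set of *cuts*, partitioned into *slots* $P_1,\dots,P_d$. Each cut $p$ has an affine function $\varphi_p$ on $E^\sigma$, with gradient $\tau_p$. A *selection* $A$ contains at most one cut from each slot, and we put
$$z(A)=-\sum_{p\in A}\tau_p .$$
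We call this a *slot system* if the following holds.

> For every selection $A$ and slot $s$, the values $\varphi_p(z(A))$, $p\in P_s$, are distinct, and their order depends only on the cuts of $A$ in slots before $s$.

A cut with a larger value is *preferred*. We also fix a total order on $P$, called *priority*.

Given $U\subseteq P$, define its *active* cuts successively for $s=1,\dots,d$. The active cut of slot $s$ is the most preferred member of $U\cap P_s$, given the earlier active cuts. There is none if $U\cap P_s$ is empty. A cut is *violated* if it is preferred to the active cut of its slot, or if its slot has no active cut.

An *exchange sequence* is a finite sequence $U_1,U_2,\dots$ of sets of at most $k$ cuts, ending when no cut is violated. At each earlier time $t$, the violated cut of first priority *enters*. The set $U_{t+1}$ consists of this cut and a subset of $U_t$ containing all its active cuts.

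**LEMMA 1.** *Given a slot system, let $n\ge d+\sigma+1$ and $m\ge|P|+2$. There are $m$ distinct rational points in $E^n$, one for each cut and the rest in two groups whose sizes differ by at most one, with the following property. If $W_1$ meets both groups, then in every run from $W_1$ the sets $W_t\cap P$, up to the first time no cut is violated, form an exchange sequence.*

PROOF. We first represent the cuts by linear inequalities. For $y=(z,r)\in E^{\sigma+d}$, a large number $H$, and $p\in P_s$, put
$$e_p(y)=H+\varphi_p(z)/H-r_s,\qquad G_p=-\nabla e_p .$$
Fix $U$, with active selection $A$. Let $z_H$ minimize
$$\tfrac12|z|^2+\sum_{p\in A}\Big(\varphi_p(z)+\frac{\varphi_p(z)^2}{2H^2}\Big).$$
For $p\in A\cap P_s$ put $r_s=\mu_p=H+\varphi_p(z_H)/H$. Put $r_s=0$ in slots with no active cut, and write $y(U)=(z_H,r)$. Stationarity of $z_H$ gives
$$y(U)=\sum_{p\in A}\mu_pG_p .\tag{1}$$

As $H\to\infty$ we have $z_H\to z(A)$. There are finitely many sets $U$, so we can fix $H$ such that, for all of them, the $\mu_p$ are positive and $e_p(y(U))$ is positive for violated cuts, zero for active cuts, and negative for all others.

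Choose weights $w_p>0$ with $w_p|G_p|\le1/2$. Let them decrease so rapidly along the priority order that, whenever $U$ has a violated cut, the first one uniquely maximizes $w_pe_p(y(U))$. For small $\kappa>0$ define
$$a_p=(w_pG_p,\ \alpha_p),\qquad \alpha_p=1+\sqrt{1-w_p^2|G_p|^2+2\kappa w_pe_p(0)} .$$
Place all points of one group at $(0,0)$ and all points of the other at $(0,2)$. Any further coordinates of $E^n$ are zero.

Suppose $W$ meets both groups and $U=W\cap P$. The sphere with center $x=(\kappa y(U),1)$ and radius $|x|$ passes through both groups, and
$$|a_p-x|^2-|x|^2=2\kappa w_pe_p(y(U)).\tag{2}$$
It therefore covers $W$.

Give each active cut the coefficient $v_p=\kappa\mu_p/w_p$. Give $(0,2)$ the coefficient $(1-\sum v_p\alpha_p)/2$, and give $(0,0)$ the coefficient making the total one. The last two coefficients tend to $1/2$ as $\kappa\to0$. By (1), for small $\kappa$ this expresses $x$ as a convex combination with positive coefficients. So the sphere is minimum for $W$.

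The two group locations and the active points are affinely independent, because each active point has its own nonzero coordinate $r_s$. No other point of $W$ is on the sphere. Together with (2), this gives two conclusions.

- A subset of $W$ that omits an active cut, or all of one group, has a strictly smaller minimum radius.
- If some cut is violated, the first one is outside the sphere and is strictly farther from its center than every other point.

These are finitely many strict inequalities, and the center and radius of a minimum covering sphere depend continuously on the points. They therefore survive a small perturbation making the points distinct and rational. The lemma follows by induction on $t$. ∎

In our examples each slot consists of *items* and possibly one additional *default* cut. An item is a set of $q$ cuts with *ranks* $1,\dots,q$. Its cuts are consecutive in every preference order, with higher ranks preferred. Priority goes first to all defaults. The other cuts follow by decreasing slot number, and within a slot by increasing rank, with ties settled arbitrarily.

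At a given time an item is *absent* if none of its cuts is stored, and *present* otherwise. It is *leading* if its cut of rank $q$ is the most preferred in the slot, and *complete* if that cut is active.

**LEMMA 2.** *Let $u$ be an item of slot $s$.*

*(a) When rank $i$ of $u$ enters, no default and no cut of a later slot is violated. If $i>1$, then $u$ is leading and its rank $i-1$ is active.*

*(b) If rank $i$ enters while $u$ is leading, the next $q-i$ cuts to enter from slots $1,\dots,s$ are ranks $i+1,\dots,q$ of $u$, in order. Meanwhile the active cuts of slots before $s$ do not change.*

*(c) If $u$ is absent at time $t$ and complete at time $t'>t$, all its cuts enter during $[t,t')$, and their first entries in this interval occur in order of rank.*

PROOF. The first assertion of (a) follows from the priority order. Let $i>1$. If the default or another item were preferred to $u$, then the default or a cut of rank one would be violated and would have priority. So $u$ is leading. By priority, rank $i-1$ of $u$ is not violated. Since rank $i$ is violated and the two are consecutive, rank $i-1$ is active.

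For (b), an entry into one slot and the accompanying deletions do not change the active cuts of earlier slots. After rank $i$ enters, the violated cuts of slot $s$ are ranks $i+1,\dots,q$ of $u$, and no default in slots $1,\dots,s$ is violated. This remains true while cuts enter later slots. If $i<q$, the sequence cannot end in this state, and the next entry from slots $1,\dots,s$ must be rank $i+1$. Now repeat the argument.

For (c), rank $q$ must enter during $[t,t')$, and by (a) each rank above one can enter only when its predecessor is stored. ∎

## 4. Example with Fixed Storage

The first example arranges the items in a tree. As the ranks of an item enter, they send the algorithm repeatedly around its $2k$ children, which cannot all be stored.

**THEOREM 2.** *Let $n\ge3$, $k\ge n+2$ and $m\ge(2k)^n$. There are $m$ distinct rational points in $E^n$ such that, for at least half of all $k$-point starting sets, every run with storage $k$ has*
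$$T\ge\big\lfloor m/(2k)^n\big\rfloor^{\,n-2}.$$

PROOF. Put
$$d=n-2,\quad\sigma=1,\quad L=2k,\quad w=\lfloor m/L^n\rfloor,\quad q=Lw+1 .$$
There are no defaults. The items of slot $s$ are the words of length $s-1$ over $\{0,\dots,L-1\}$. Rank $i$ of item $u$ *points to* the word $(u,\,i\bmod L)$. A selection *leads to* $u$ if, for each nonempty prefix of $u$, it contains a cut pointing to that prefix.

*The functions.* We construct a slot system in which $u$ is leading whenever the selection leads to $u$. Suppose the slots before $s$ have been constructed. Suppose also that all selections from those slots leading to a word $u$ of length $s-1$ have the same value $z(A)=\zeta_u$, and that these numbers are distinct. This is trivial for $s=1$.

Let $Z$ be the finite set of values $z(A)$ over all selections from those slots. Add small constants to the functions $2\zeta_uz-\zeta_u^2$ to obtain functions $\psi_u$ that have distinct values at each point of $Z$, with $\psi_u$ largest at $\zeta_u$. For rank $i$ of $u$ put
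$$\varphi_p(z)=\eta\big(\psi_u(z)+\eta i+\eta^2(i\bmod L)z\big).$$

Adding such a cut to a selection changes $z(A)$ by $O(\eta)$. For small $\eta>0$, the preferences in earlier slots are therefore unaffected. Slot $s$ is ordered first by the values of the $\psi_u$ at the relevant point of $Z$, and then by rank. The new numbers $\zeta_{(u,a)}=(1-2\eta)\zeta_u-\eta^3a$ are distinct. This completes the induction.

*The start.* Since $L\ge10$,
$$|P|\le2qL^{d-1}\le4wL^d\le m/25 .$$
Apply Lemma 1. Each group has at least $0.4m$ points, so a random start misses a group with probability at most $2(0.6)^5<0.2$. It meets slot 1 with probability at most $qk/m\le L^{2-n}\le0.1$. Assume neither event occurs, and consider the exchange sequence of any run.

*The count.* A *pass* through $u$ is an interval $[t_2,t_q]$ in which its ranks $2,\dots,q$ enter at times $t_2,\dots,t_q$, as in Lemma 2(b), while the active cuts lead to $u$. Distinct passes in one slot are disjoint. The item in slot 1 is absent at the start and complete at the end, so it has a pass.

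Consider a pass through $u$ in slot $s<d$. At time $t_i$ the active cuts lead to the child $(u,(i-1)\bmod L)$. That child is complete, by Lemma 2(a). Divide $t_2,\dots,t_q$ into $w$ blocks of $L$ successive entry times. Within each block every child is complete at some time, while at the first time of the block at least $L-k=k$ children are absent.

By Lemma 2, ranks $2,\dots,q$ of each such child enter in succession within the span of the block, and the child is leading while they do. Throughout the block the active cuts lead to some child of $u$, which must then be this one. Thus each pass in slot $s$ contains at least $wk$ passes in slot $s+1$.

Slot $d$ consequently has at least $(wk)^{d-1}$ disjoint passes, each containing $Lw$ entries. Hence $T\ge w^d$. ∎

## 5. Example with Arbitrary Storage

The tree uses too many points when $k$ is large. We replace it by layers of equal size. Recovering a missing item in one layer will require several items of the next, chosen by a table with good expansion.

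### Parameters

Fix $0<\varepsilon\le1/2$. Choose $0<\delta\le\varepsilon/30$ with $1/\delta$ an integer, and let $\Delta$ be a sufficiently large multiple of $4/\delta$. Put
$$\ell=2/\delta-1,\qquad Q=\Delta(\ell+1).$$
These constants depend only on $\varepsilon$. For large $n$ and $n+2\le k\le(1-\varepsilon)m$, put
$$D=\Big\lfloor\frac{\varepsilon n}{4Q}\Big\rfloor,\quad L=\Big\lceil\frac{(1+\varepsilon/2)k}{DQ}\Big\rceil,\quad M=QL,\quad b=\Big\lfloor\sqrt{(1-\varepsilon)m/k}\Big\rfloor,\quad q=b^2 .$$
Then
$$(1+\varepsilon/2)k\le DM\le(1+3\varepsilon/4)k,\qquad m/k\le(2b)^3 .\tag{3}$$

There are $D$ successive *layers* of $Q$ slots each, so $d=DQ$. A layer begins with $\ell$ slots of *column* 1, then $\ell$ slots of column 2, and so on through column $\Delta$. It ends with $\Delta$ *relay* slots, one for each column in order.

Every slot has a default and $L$ items, labelled $1,\dots,L$. Thus a layer has $M$ items. The *chain* $(c,a)$ of a layer consists of its $\ell+1$ items in column $c$ with label $a$. Number the $\ell q$ nonrelay cuts of each chain by slot and then by rank.

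### Preferences

We use a table of vectors $F(c,a,i)\in\{1,\dots,L\}^\Delta$, for $0<i<\ell q$, to be chosen in Lemma 4. It is the same in all layers. Put $F(c,a,0)=F(c,a,\ell q)=0$. For a vector $f$, let $\widehat f$ be the list of pairs $(f_c,f_c^2)$.

Each cut carries a *message* to the next layer.

- A default has message zero.
- Cut number $i$ of chain $(c,a)$, lying in the $r$th slot of its column, has message $\widehat F(c,a,i)-\widehat F(c,a,(r-1)q)$.
- A relay cut of chain $(c,a)$ has the pair $(a,a^2)$ in position $c$ and zeros elsewhere.

Let $A$ be a selection, and let slot $s$ lie in column $c$ of layer $j$. Let $(\xi,\xi')$ be the $c$th pair in the sum of the messages of $A$ in layer $j-1$. For $j=1$ use $(1,1)$. Let $\chi=1$ if $s$ begins its layer or $A$ contains a cut of rank $q$ in slot $s-1$, and let $\chi=0$ otherwise.

Give the default the score $\psi_p=0$. Give rank $i$ of the item labelled $a$ the score
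$$\psi_p(\xi,\xi',\chi)=2(2a\xi-a^2-\xi'+\chi)-1+\frac{aq+i}{(L+2)q}.\tag{4}$$
The last term lies strictly between zero and one, and the remaining terms are integers. So the scores in a slot are distinct, and the cuts of an item are consecutive and ordered by rank.

These preferences come from a slot system with $\sigma=3d$. Indeed, the triple $(\xi,\xi',\chi)$ has the form
$$\omega_s(A)=\omega_s^0+\sum_{p\in A}\beta_s(p),$$
where $\beta_s(p)=0$ unless $p$ lies in a slot before $s$. For $z=(z_1,\dots,z_d)$ with $z_s\in E^3$, and $p\in P_s$, put
$$\varphi_p(z)=\eta^{2s+1}\psi_p(\omega_s^0-\eta^{-s}z_s)+\sum_{s'>s}\eta^{s'}\beta_{s'}(p)\cdot z_{s'} .$$
Then $z_s(A)=-\eta^s(\omega_s(A)-\omega_s^0)+O(\eta^{s+1})$, and hence
$$\varphi_p(z(A))=\eta^{2s+1}\big(\psi_p(\omega_s(A))+O(\eta)\big).$$
A sufficiently small $\eta>0$ gives the required orders for all selections.

### Behavior of the layers

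Call a time *regular* if no default is violated. Say that layer $j$ has *request* $f\in\{0,\dots,L\}^\Delta$ if the active messages of layer $j-1$ sum to $\widehat f$. Layer 1 always has request $(1,\dots,1)$.

Suppose a layer has request $f$ at a regular time. In a slot of column $c$, the integer part of (4) is $2(\chi-(a-f_c)^2)-1$. Thus an item is preferred to the default exactly when $a=f_c$ and $\chi=1$. We say that such an item is *called*.

Every active cut is a default or belongs to a called item. The active cuts of the layer therefore consist of some initial cuts of rank $q$, then possibly one of lower rank, and then defaults. Their messages telescope, and the next layer has the following request:

- $0$, if all active cuts are defaults;
- $F(c,f_c,i)$, if the last nondefault active cut is number $i$ of chain $(c,f_c)$;
- $(f_1,\dots,f_c,0,\dots,0)$, if that cut is in the relay slot of column $c$.

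By induction, every layer has a request at a regular time.

A chain $(c,a)$ is *served in layer $j$* at a regular time if no cut in layers $j,\dots,D$ is violated, the request $f$ of layer $j$ has no zero entry, and $f_c=a$. In that case every slot of layer $j$ has a complete called item. So all items of a served chain are complete. If $j<D$, the next request is again $f$, and the chain is also served in layer $j+1$.

Call an item *inner* if it lies in one of slots $2,\dots,\ell$ of its column. If a cut of an inner item has number $i+1$ in chain $(c,a)$, it *announces* the $\Delta$ chains $(c',F(c,a,i)_{c'})$.

**LEMMA 3.** *Let $j<D$. Suppose some inner items of layer $j$ are absent at the beginning of a time interval $J$, and each is complete at some time in $J$. Then $J$ contains disjoint subintervals, one for each item, in which its ranks $1,\dots,q$ enter in order. At each such entry, the announced chains are served in layer $j+1$.*

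PROOF. A nondefault cut enters only at a regular time and is preferred to the default. Its item is therefore called and leading. Lemma 2(b) and (c) give an interval in $J$ during which ranks $1,\dots,q$ enter and no other cut enters that slot or an earlier one.

Until the last of these entries, the slot has no active cut of rank $q$. Hence at regular times no later slot of the layer has a called item. No cut of another item of the layer can enter in this interval, so the intervals are disjoint.

When cut number $i+1$ enters, the last nondefault active cut of the layer is number $i$ of the same chain. For ranks above one this is Lemma 2(a). For rank one, the default is active in the current slot. The preceding slot lies in the same column and has a complete called item, which gives the claim. The next request is therefore $F(c,a,i)$, and by Lemma 2(a) no later cut is violated. ∎

Divide each inner item into $b$ *segments* of $b$ consecutive ranks. For a set $X$ of segments in one layer, let $\Gamma(X)$ be the set of chains announced by their cuts. Put $K=2L/\delta$.

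**LEMMA 4.** *If $\Delta$ is sufficiently large in terms of $\delta$, the table can be chosen so that*
$$|\Gamma(X)|\ge(1-\delta)\Delta L\quad\text{whenever }|X|\ge K,\tag{5}$$
$$|\Gamma(X)|\ge\tfrac14\Delta\min(|X|,L)\quad\text{for every }X.\tag{6}$$

PROOF. Choose all coordinates of all entries independently and uniformly. A layer has at most $\Delta\ell Lb$ segments, and a set of $x$ segments uses $bx$ independent entries.

For $|X|=K$, the probability that $\Gamma(X)$ avoids a fixed set of at least $\delta\Delta L$ chains is at most $e^{-\delta\Delta bK}$. There are at most $2^{\Delta L}\le e^{\delta\Delta bK/2}$ such sets and at most $(e\Delta\ell b)^K$ choices of $X$. So (5) fails with probability at most
$$\big(e\Delta\ell b\,e^{-\delta\Delta b/2}\big)^K .$$

For (6) it suffices to consider $1\le x=|X|\le L$. By the arithmetic-geometric mean inequality, $\Gamma(X)$ lies in a fixed set of $\Delta x/4$ chains with probability at most $(x/4L)^{\Delta bx}$. There are at most $(4eL/x)^{\Delta x/4}\le(4L/x)^{\Delta x/2}$ such sets and at most $(4\Delta\ell bL/x)^x$ choices of $X$. So (6) fails with probability at most
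$$\sum_{x\ge1}\big(\Delta\ell b\,4^{1-\Delta b/2}\big)^x .$$
For large $\Delta$ both probabilities are below $1/2$, uniformly in $b,L\ge1$. ∎

## 6. Number of Subproblems

Fix a table satisfying Lemma 4. In the next three lemmas $T$ denotes the length of an exchange sequence.

A *$j$-sweep* is a time interval during which at least $(1-\delta)\Delta L$ different chains are served in layer $j$. An interval containing a $j$-sweep is a $j$-sweep. For $j<D$, every $j$-sweep is also a $(j+1)$-sweep.

Put
$$\theta=1-3\delta,\qquad g=\delta\Delta b/4 .$$
We take $\Delta\ge4/\delta^2$, so that $g$ is an integer with $g\ge b/\delta$. A layer is *heavy* when at least $\theta M$ of its items are present, and *light* otherwise. At most $k/(\theta M)$ layers are heavy at any time.

**LEMMA 5.** *Let $j<D$. If layer $j$ is light at the beginning of a $j$-sweep $J$, then $J$ contains $4g$ disjoint $(j+1)$-sweeps.*

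PROOF. The chains served during $J$ contain at least
$$(1-\delta)\Delta L(\ell-1)=(1-\delta)^2M\ge(1-2\delta)M$$
inner items. At least $\delta M$ of them are absent at the beginning of $J$. By Lemma 3, at least $\delta Mb=4gK$ distinct segments enter during disjoint subintervals of $J$. Group them chronologically, $K$ at a time. By (5), each group spans a $(j+1)$-sweep. ∎

The deletion rule may move storage between layers, so no layer need stay light. The next lemma accounts for this. If a sweep produces few sweeps in the next layer, then storage was already committed to the current layer near the end of the preceding sweep. We give that part of the preceding sweep a larger weight.

**LEMMA 6.** *Suppose $[1,T]$ is a $j_0$-sweep, and $D'$ of the layers $j_0,\dots,D-1$ are light at time 1. Then*
$$\log_gT\ \ge\ D'-\frac g{g-1}\cdot\frac k{\theta M}.\tag{7}$$

PROOF. For $j=j_0,\dots,D$ we construct a partition of $[1,T]$ into successive $j$-sweeps $I_1,I_2,\dots$, with real *heights* $h_r\ge0$, such that

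(i) at every time in $I_r$, at least $h_r$ of the layers before $j$ are heavy;

(ii) $h_{r+1}\le h_r+1/g$.

Put $\lambda=g^{g/(g-1)}$ and give $I_r$ the weight $\lambda^{h_r}$. Begin with one interval of height zero. If layer $j$ is heavy at time 1, retain the partition and heights for $j+1$. Otherwise we refine the partition so that its total weight grows by a factor of at least $g$.

Divide each $I_r$ into as many $(j+1)$-sweeps as possible, called *pieces*. No piece contains two disjoint $(j+1)$-sweeps. Hence $x$ consecutive pieces contain at most $2x-1$ disjoint $(j+1)$-sweeps: at most one lies inside each piece, and at most one crosses each boundary.

Call $I_r$ *quiet* if it has at most $g$ pieces. By Lemma 5, $I_1$ is not quiet.

Number the pieces of $I_r$ backwards, with $i=0$ for the last. Piece $i$ receives the height $h_r$ plus a *bonus*. The bonus is $\max(0,1-i/g)$ if $I_{r+1}$ exists and is quiet, and zero otherwise.

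To check (i), take a time $t$ in a piece of $I_r$ with positive bonus. The interval from $t$ to the end of $I_{r+1}$ is a $j$-sweep lying within $2g$ consecutive pieces. It contains fewer than $4g$ disjoint $(j+1)$-sweeps. By Lemma 5, layer $j$ is heavy at time $t$, which accounts for a bonus of at most one.

Condition (ii) is clear within one $I_r$. At the boundary between $I_r$ and $I_{r+1}$ the bonus does not increase. If $I_{r+1}$ is quiet, the last piece of $I_r$ has bonus one. If it is not quiet, its first piece has bonus zero. So (ii) is preserved.

Now compare weights. To each interval $I_r$ that is not quiet, assign its earliest $g$ pieces. These exclude its last piece and have total weight at least $g\lambda^{h_r}$. To each quiet $I_r$, assign the last piece of $I_{r-1}$. By (ii), its weight is
$$\lambda^{h_{r-1}+1}\ge\lambda^{h_r+1-1/g}=g\lambda^{h_r}.$$
No piece is assigned twice, so the total weight grows as claimed.

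The final total weight is at least $g^{D'}$. There are at most $T$ intervals, and by (i) each has height at most $k/(\theta M)$. This gives (7). ∎

It remains to show that a random start supplies the hypotheses of Lemma 6 or already forces a long run. Put $D_0=\lceil\delta D\rceil$.

**LEMMA 7.** *Let $R$ contain each cut independently with probability $\rho=(1+\varepsilon/2)k/m$. If $\Delta$ is sufficiently large in terms of $\varepsilon$ and $\delta$, then with probability at least $4/5$ every exchange sequence with $U_1\subseteq R$ satisfies both of the following.*

*(a) At most $\delta D$ layers are heavy at time 1.*

*(b) Either $T\ge(2b)^{D_0-1}$, or $[1,T]$ is a $(D_0+1)$-sweep.*

PROOF. Items miss $R$ independently, each with probability at least $1-q\rho\ge\varepsilon/2$. By Chernoff's inequality, for any specified $y$ items,
$$\Pr(\text{fewer than }\varepsilon y/4\text{ of them miss }R)\le e^{-\varepsilon y/16}.\tag{8}$$
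Since $3\delta<\varepsilon/4$ and $M\ge\Delta$, the probability that $R$ meets at least $\theta M$ items of a given layer is at most $e^{-\varepsilon\Delta/16}\le\delta/10$. Markov's inequality gives (a) with probability at least $9/10$.

For (b), let $C_1$ consist of the $\Delta$ chains with label 1. Given $C_j$, let $X_j$ consist of the segments of those inner items in layer $j$ that belong to chains of $C_j$ and miss $R$. Put $C_{j+1}=\Gamma(X_j)$ and $y_j=|C_j|$.

In every exchange sequence with $U_1\subseteq R$, each chain of $C_j$ is served in layer $j$ at some time. For $j=1$ this happens at time $T$, and Lemma 3 gives the induction step.

Call step $j$ *successful* if $|X_j|\ge\varepsilon by_j/4$. The set $C_j$ depends only on the part of $R$ in earlier layers. By (8), the conditional probability of failure is at most $e^{-\varepsilon y_j/16}$. For $\Delta\ge32/(\varepsilon\delta)$, a successful step has two consequences. By (6),
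$$y_{j+1}\ge\min(2by_j,\ \Delta L/4).\tag{9}$$
Also, if $y_j\ge\Delta L/4$, then $|X_j|\ge K$, so by (5) the interval $[1,T]$ is a $(j+1)$-sweep.

Take the steps in order, stopping after the first with $y_j\ge\Delta L/4$ or $j=D_0$. If the earlier steps succeeded, (9) gives $y_j\ge2^{j-2}\Delta$ at each step taken. The total probability of a failure is therefore at most
$$\sum_{j\ge1}\exp(-\varepsilon2^{j-2}\Delta/16)\le1/10$$
for large $\Delta$.

Suppose all steps taken succeed. If the last has $y_j\ge\Delta L/4$, then $[1,T]$ is a $(D_0+1)$-sweep. Otherwise (9) gives $y_{D_0}\ge(2b)^{D_0-1}\Delta$. At most $\Delta$ chains are served in a layer at one time, so $T\ge(2b)^{D_0-1}$. ∎

We can now prove the main result.

**THEOREM 3.** *For every $0<\varepsilon<1$ there are $\gamma>0$ and $n_0$ with the following property. If $n\ge n_0$ and $n+2\le k\le(1-\varepsilon)m$, there are $m$ distinct rational points in $E^n$ such that, for at least half of all $k$-point starting sets, every run with storage $k$ has*
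$$T\ge(m/k)^{\gamma n}.$$

PROOF. We may assume $\varepsilon\le1/2$. Use the system of Section 5. It has $d+\sigma+1=4DQ+1\le n$. By (3), the number of its nondefault cuts is
$$DMq\le(1+3\varepsilon/4)(1-\varepsilon)m .$$
The number of defaults is $DQ\le\varepsilon k/4\le\varepsilon(1-\varepsilon)m/4$. Hence $|P|\le(1-\varepsilon^2)m$. For large $n$, Lemma 1 applies and each of its two groups has at least $\varepsilon^2m/3$ points.

Sample each of the $m$ points independently with the probability $\rho$ of Lemma 7. If the sample has at least $k$ points, let $W_1$ be a uniformly chosen $k$-subset of it. Otherwise choose $W_1$ uniformly among all $k$-subsets. By symmetry, $W_1$ is uniformly distributed.

The expected sample size is $(1+\varepsilon/2)k$, and $k>n$. So for large $n$ the sample is too small with probability at most $1/10$. The probability that $W_1$ misses a group is at most $2(1-\varepsilon^2/3)^k\le1/10$. Thus, with probability at least $3/5$, every run from $W_1$ begins with an exchange sequence satisfying (a) and (b) of Lemma 7.

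In the first case of (b), $T\ge(2b)^{\delta D-1}$. In the second, apply Lemma 6 with $j_0=D_0+1$. For large $n$,
$$D'\ge D-1-D_0-\delta D\ge(1-3\delta)D .$$
By (3), $k/M\le(1-\varepsilon/3)D\le(1-10\delta)D$. Since $g\ge1/\delta$,
$$\frac g{g-1}\cdot\frac k{\theta M}\le\frac{1-10\delta}{(1-\delta)(1-3\delta)}D\le(1-6\delta)D .$$
So (7) gives $T\ge g^{3\delta D}\ge(2b)^{\delta D-1}$.

In both cases (3) yields $T\ge(m/k)^{(\delta D-1)/3}$. Since $D=\lfloor\varepsilon n/(4Q)\rfloor$, the theorem holds with $\gamma=\delta\varepsilon/(24Q)$ and sufficiently large $n_0$. ∎

## 7. Conclusions

Suppose the farthest point enters and the start is random. For fixed $\varepsilon$, large $n$ and $n+2\le k\le(1-\varepsilon)m$, Theorems 1 and 3 show that the worst-case expected number of subproblems under the best deletion rule is $(m/k)^{\Theta(n)}$. For fixed $n\ge3$ and fixed storage, its exponent in $m$ lies between $n-2$ and $n+1$. In particular, from dimension four on, no deletion rule with storage independent of $m$ guarantees even a linear number of subproblems. By renumbering the points, the lower bounds also apply to an algorithm that starts with the first $k$ points of its input.

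The examples assume exact arithmetic and use widely separated scales, so they do not conflict with good performance on ordinary data. They do not cover starting sets computed from the geometry of the instance, or other ways of bringing in points, such as Clarkson's randomized method [2]. The best constant in the exponent remains open, as does the behavior when $k/m$ tends to one as $n$ grows.
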